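\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx,array,float}
\usepackage{xcolor}
\usepackage{url}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\definecolor{softgray}{gray}{0.95}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mech}{\mathcal{M}}
\newcommand{\pos}[1]{\left[#1\right]_{+}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{\bfseries An Elementary Proof of the Optimal Privacy Rate\\ for Larger Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

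\begin{document}
\maketitle

\begin{abstract}
Pujol and Desfontaines asked how much privacy the members of a large group can gain when its count need only be released to relative error $r$. Fitzsimons proved that, under count-dependent zero-concentrated differential privacy (zCDP), the best budget $v(n)$ at count $n$ has order $n^{-2}$ for each $0<r<1$. We give a simpler proof of that theorem, with a larger constant in the lower bound.

The converse clips the release to an interval and follows its mean as records are added one at a time. One use of Cauchy--Schwarz and a telescoping sum replace the zCDP group-privacy theorem, the passage to Kullback--Leibler divergence, and the inequalities of Pinsker and Markov. The construction needs only the Gaussian moment generating function. Adding up the same inequality over adjacent intervals also replaces the earlier mutual-information argument, and raises the lower bound on the small-error coefficient from $\pi/(4e^2)$ to $1/8$.
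\end{abstract}

\section{The question, the known answer, and the main result}

Consider a histogram whose users want each count to within a fixed percentage. A large count can then absorb much more noise than a small one, so the people it counts might be given a stronger privacy guarantee. \citet{PujolDesfontaines2023} posed the problem of achieving this with a budget $v(n)$ that is a nonincreasing function of the count $n$.

\citet[Theorem~1.1]{Fitzsimons2026} determined the best possible rate. Once a fixed tolerance is allowed at count zero, a budget $\Theta_r(n^{-2})$ is achievable, and every achievable budget satisfies
\begin{equation}
  \liminf_{n\to\infty}n^2v(n)\ge\frac{(1-r)^6}{128r^2(1+r)^2}.
  \label{eq:old}
\end{equation}
We prove the following version directly from the definitions. Its lower bound exceeds \eqref{eq:old} by the factor $4(1+r)^2/(1-r)^2>4$, so it contains the original theorem.

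\begin{theorem}[Inverse-square rate]
\label{thm:main}
Let $0<r<1$.
\begin{enumerate}
\item[\textup{(i)}] Some mechanism meets the utility requirement \eqref{eq:utility} and Definition~\ref{def:zcdp} with a finite nonincreasing budget for which $n^2v(n)\to2/r^2$.
\item[\textup{(ii)}] If a mechanism meets \eqref{eq:utility} at all positive counts and meets Definition~\ref{def:zcdp} with a finite nonincreasing budget $v$, then
\[
  \liminf_{n\to\infty}n^2v(n)\ge\frac{(1-r)^4}{32r^2}.
\]
\end{enumerate}
For $r=1$, a release that ignores the data meets both requirements with $v\equiv0$.
\end{theorem}

\begin{proof}
Part (i) is Proposition~\ref{prop:upper} with $\sigma=r/2$. Part (ii) is Proposition~\ref{prop:lower}, and the case $r=1$ is Proposition~\ref{prop:endpoint}.
\end{proof}

The main simplification is in part (ii).

\begin{center}
\fcolorbox{black}{softgray}{%
\begin{minipage}{0.91\textwidth}
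\textbf{Lower-bound intuition.}
Clip the release to the window $[n,n+d]$, and raise the true count from $n$ to $n+d$. Accuracy forces the mean of the clipped release to rise by at least $d-r(2n+d)$. Privacy lets each of the $d$ new records raise it by at most about $d\sqrt{v(n)/2}$. When $d$ is a suitable multiple of $n$, these two facts force $\sqrt{v(n)}$ to be at least of order $1/n$.
\end{minipage}}
\end{center}

\subsection{Simplifications and relation to prior work}

Table~\ref{tab:prior} records where each ingredient comes from. The citations are for credit; no proof below depends on a cited result.

\begin{table}[t]
\centering
\footnotesize
\begin{tabularx}{\textwidth}{@{}L{0.19\textwidth}YY@{}}
\toprule
\textbf{Ingredient} & \textbf{Source} & \textbf{Role in this proof}\\
\midrule
\textbf{Problem and theorem}
& \citet{PujolDesfontaines2023} pose the question. The formulation at zero, the theorem, and the example at $r=1$ are due to \citet{Fitzsimons2026}.
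& The formulation and the example are unchanged.\\
\addlinespace
\textbf{Noise on the log scale}
& \citet{Fitzsimons2026} specializes the transformation mechanisms of \citet{FinleyEtAl2026}. Lognormal noise appears in \citet{LeNyPappas2013}, and the $n^{-2}$ scale in \citet{Azize2023}.
& We keep this idea. A floor at count zero takes the place of the shift, and a second moment calibrates the noise.\\
\addlinespace
\textbf{Cauchy--Schwarz on a likelihood ratio}
& The step goes back to \citet{Hammersley1950} and \citet{ChapmanRobbins1951}. \citet{NikolovTang2023} apply it to unbiased zCDP mechanisms.
& We apply it to a clipped release, so the release may be biased or have infinite variance.\\
\addlinespace
\textbf{Comparing two inputs}
& This is the method of \citet{LeCam1973}. Private versions include \citet{BarberDuchi2014}, who chain total-variation bounds, and \citet{LalanneEtAl2022} for zCDP.
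& Lemma~\ref{lem:window} is a one-sided inequality of this type. Keeping it one-sided lets us add windows without counting any error twice.\\
\bottomrule
\end{tabularx}
\caption{Origins of the ideas used below.}
\label{tab:prior}
\end{table}

The closest work is \citet{Fitzsimons2026}, which contains the only earlier proof that we know. Its converse bounds a divergence between the output laws at two distant counts. R\'enyi divergence has no triangle inequality, and that step invokes the group-privacy theorem of \citet{BunSteinke2016}, whose proof is an induction through changing R\'enyi orders. The argument then lets the order tend to one, applies Pinsker's inequality, and compares the result with a threshold test analyzed by two Markov bounds. Here we follow a single expectation, whose increments simply add. Privacy is used only between neighbors, at order two, and in one direction.

For the sharper small-error constant, Fitzsimons gives a second argument using mutual information, dithering, a maximum-entropy bound, and quantized truncated Gaussian priors. We obtain a better constant by summing the inequality already used for the main theorem.

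The saving in the construction is more modest. The drift, the final clipping step, the exact lognormal error formula, and the calibration by a normal quantile all turn out to be unnecessary for the theorem.

\subsection{Scope}

The proof of Theorem~\ref{thm:main} is complete at the end of Section~\ref{sec:one}. Section~\ref{sec:many} treats the small-error coefficient, whose exact value we do not determine. We do not revisit the auxiliary results of \citet{Fitzsimons2026}, such as the optimal drift or the failure of unequal-variance Gaussian noise.

\section{The formal problem and its endpoint}

A dataset $D$ is a finite multiset of records, each belonging to exactly one of $k$ fixed groups. Let $x_i=x_i(D)$ be the count of group $i$. A mechanism $\mech$ returns a random vector $(\widehat x_1,\ldots,\widehat x_k)\in\mathbb{R}^k$. The utility requirement is that, for all datasets and groups,
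\begin{equation}
  \E|\widehat x_i-x_i|<r\max\{x_i,1\}.
  \label{eq:utility}
\end{equation}
The maximum is Fitzsimons's repair of the original bound $rx_i$, which cannot be met at $x_i=0$.

Logarithms are natural, and $\pos{y}=\max\{y,0\}$. For $\alpha>1$, the R\'enyi divergence is
\[
  D_\alpha(P\|Q)=\frac1{\alpha-1}\log\E_Q[L^\alpha],
  \qquad L=\frac{dP}{dQ},
\]
with the value $+\infty$ if $P$ is not absolutely continuous with respect to $Q$.

\begin{definition}[Count-dependent group-wise zCDP]
\label{def:zcdp}
A budget is a nonincreasing function $v:\mathbb{Z}_{\ge0}\to[0,\infty)$. The mechanism $\mech$ has budget $v$ if the following holds whenever $D'$ arises from $D$ by adding one record, raising its group's count from $n-1$ to $n$: for all $\alpha>1$,
\[
  D_\alpha\bigl(\mech(D')\,\|\,\mech(D)\bigr)\le\alpha v(n)
  \quad\text{and}\quad
  D_\alpha\bigl(\mech(D)\,\|\,\mech(D')\bigr)\le\alpha v(n).
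\]
\end{definition}

\begin{proposition}[The case $r=1$]
\label{prop:endpoint}
The constant release $\widehat x_i=1/2$ meets \eqref{eq:utility} with $r=1$ and has budget zero.
\end{proposition}

\begin{proof}
We have $|n-1/2|<\max\{n,1\}$ for all integers $n\ge0$, and all output laws coincide.
\end{proof}

From now on, $0<r<1$.

\section{Feasibility via a floor and multiplicative noise}

Put $s_n=\max\{n,r/2\}$, which differs from the count $n$ only at zero. Given $\sigma>0$, draw independent standard normal variables $Z_1,\ldots,Z_k$ and release
\begin{equation}
  \widehat x_i=s_{x_i}e^{\sigma Z_i}.
  \label{eq:mechanism}
\end{equation}
For standard normal $Z$, write $\eta(\sigma)=\E|e^{\sigma Z}-1|$, and recall that $\E e^{tZ}=e^{t^2/2}$.

\begin{proposition}[Mechanism and budget]
\label{prop:upper}
Suppose $\eta(\sigma)<r$; this holds for $\sigma=r/2$. Then \eqref{eq:mechanism} meets \eqref{eq:utility} and has the budget
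\[
  v(n)=\frac{\log^2(s_n/s_{n-1})}{2\sigma^2}\quad(n\ge1),
  \qquad v(0)=v(1).
\]
In particular, $n^2v(n)\to1/(2\sigma^2)$.
\end{proposition}

\begin{proof}
\emph{Utility.} The expected error is $n\eta(\sigma)<rn$ at a count $n\ge1$, and at most $(r/2)(1+\eta(\sigma))<r$ at zero. For $\sigma=r/2$, the bound $e^x-1<2x$ on $(0,1]$ gives
\[
  \eta(\sigma)^2\le\E(e^{\sigma Z}-1)^2
  =e^{2\sigma^2}-2e^{\sigma^2/2}+1
  <e^{r^2/2}-1<r^2.
\]

\emph{Privacy.} Let $P,Q$ be the output laws, in either order, on neighboring datasets where group $i$ has counts $n-1$ and $n$. The logarithms of the outputs are independent Gaussians of variance $\sigma^2$. Only the $i$th mean differs, by $\sigma t$ with $t^2=2v(n)$. Under $Q$, the likelihood ratio is therefore $L=e^{tZ_i-t^2/2}$. Hence $\E_Q[L^\alpha]=e^{\alpha(\alpha-1)t^2/2}$, that is, $D_\alpha(P\|Q)=\alpha v(n)$.

The ratios $s_n/s_{n-1}$ are $2/r,\,2,\,3/2,\,4/3,\ldots$, so $v$ is nonincreasing. The limit follows from $n\log(n/(n-1))\to1$.
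\end{proof}

\section{Lower bounds for all mechanisms: one window, then several}

Take any mechanism with budget $v$ that meets \eqref{eq:utility} at positive counts. Fix a record, and let $Y$ be the released estimate for its group. Let $P_j$ be the law of the whole output on the dataset consisting of $j$ copies of that record, and let $\E_j$ denote expectation under $P_j$. Thus
\begin{equation}
  \E_j|Y-j|\le rj\qquad(j\ge1).
  \label{eq:weak}
\end{equation}
Set $\delta_n=\sqrt{e^{2v(n)}-1}$, so that $v(n)=\frac12\log(1+\delta_n^2)$.

\subsection{A one-window rate bound}
\label{sec:one}

Across a short window, a private release must either overshoot at the left end or undershoot at the right end.

\begin{lemma}[Window inequality]
\label{lem:window}
For all integers $n,d\ge1$,
\begin{equation}
  \E_n\pos{Y-n}+\E_{n+d}\pos{n+d-Y}\ge d-\frac{d^2\delta_n}{2}.
  \label{eq:window}
\end{equation}
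\end{lemma}

\begin{proof}
Let $T$ be $Y-n-d/2$ clipped to $[-d/2,d/2]$. Clipping only from above, or only from below, gives the pointwise bounds
\[
  d/2-\pos{n+d-Y}\;\le\;T\;\le\;-d/2+\pos{Y-n}.
\]
For $j\ge n$, Definition~\ref{def:zcdp} with $\alpha=2$ shows that $L=dP_{j+1}/dP_j$ exists and that $\E_j[L^2]\le e^{2v(j+1)}\le e^{2v(n)}$. Since $\E_jL=1$, this says $\E_j(L-1)^2\le\delta_n^2$. By Cauchy--Schwarz,
\[
  \E_{j+1}T-\E_jT=\E_j[(L-1)T]\le\frac{d\,\delta_n}{2}.
\]
Summing over $n\le j<n+d$ and using the pointwise bounds, we get
\[
  \frac{d^2\delta_n}{2}\ge\E_{n+d}T-\E_nT
  \ge d-\E_{n+d}\pos{n+d-Y}-\E_n\pos{Y-n}.\qedhere
\]
\end{proof}

\begin{proposition}[Rate bound]
\label{prop:lower}
We have $\liminf_{n\to\infty}n^2v(n)\ge(1-r)^4/(32r^2)$.
\end{proposition}

\begin{proof}
By \eqref{eq:weak}, the left side of \eqref{eq:window} is at most $rn+r(n+d)$. With $d=\lceil4rn/(1-r)\rceil$, this gives
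\[
  \frac{d^2\delta_n}{2}\ge(1-r)d-2rn\ge2rn.
\]
Hence $\delta_n\ge4rn/d^2$, and as $n\to\infty$,
\[
  v(n)\ge\frac12\log\left(1+\frac{16r^2n^2}{d^4}\right)
  \sim\frac{(1-r)^4}{32r^2n^2}.\qedhere
\]
\end{proof}

This finishes the proof of Theorem~\ref{thm:main}.

\subsection{Adjacent windows give a sharper constant}
\label{sec:many}

A window uses only one sign of the error at each endpoint. The other sign is available to the next window.

\begin{proposition}[Several windows]
\label{prop:many}
For every integer $K$ with $2\le K<2/r$,
\[
  \liminf_{n\to\infty}n^2v(n)
  \ge\frac1{8r^2}\left(1-\frac1K\right)^2\left(1-\frac{Kr}2\right)^4.
\]
\end{proposition}

\begin{proof}
Sum \eqref{eq:window} over the $K-1$ windows between the counts $n,n+d,\ldots,n+(K-1)d$. At each of these counts $m$ we have $\delta_m\le\delta_n$, and each of $\E_m\pos{Y-m}$ and $\E_m\pos{m-Y}$ occurs at most once. These two terms add up to $\E_m|Y-m|\le rm$, so
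\[
  (K-1)\left(d-\frac{d^2\delta_n}{2}\right)
  \le Kr\left(n+\frac{(K-1)d}{2}\right).
\]
With $a=Kr/(K-1)$ and $b=1-Kr/2>0$, this reads $d^2\delta_n/2\ge bd-an$. Taking $d=\lceil2an/b\rceil$ gives $\delta_n\ge2an/d^2\sim b^2/(2an)$. Therefore $\liminf_n n^2v(n)\ge b^4/(8a^2)$, as claimed.
\end{proof}

Following \citet{Fitzsimons2026}, consider families of mechanisms indexed by $r\in(0,1)$, where the member indexed by $r$ has a budget $v_r$ and expected absolute error at most $rm$ at each count $m\ge1$. Define
\[
  C_\star=\inf\;\liminf_{r\downarrow0}\;\liminf_{n\to\infty}r^2n^2v_r(n),
\]
with the infimum taken over all such families.

\begin{corollary}[Small-error coefficient]
\label{cor:coefficient}
We have $1/8\le C_\star\le1/\pi$.
\end{corollary}

\begin{proof}
For the lower bound, multiply the inequality in Proposition~\ref{prop:many} by $r^2$, let $r\downarrow0$, and then let $K\to\infty$.

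For the upper bound, note that $|e^{\sigma Z}-1|/\sigma\le|Z|e^{|Z|}$ for $0<\sigma\le1$. By dominated convergence, $\eta(\sigma)/\sigma\to\E|Z|=\sqrt{2/\pi}$ as $\sigma\downarrow0$. Fix $0<\lambda<\sqrt{\pi/2}$. Then $\eta(\lambda r)<r$ for all small $r$. Apply Proposition~\ref{prop:upper} with $\sigma=\lambda r$ for those $r$, and with $\sigma=r/2$ for the rest. This gives $C_\star\le1/(2\lambda^2)$. Now let $\lambda\uparrow\sqrt{\pi/2}$.
\end{proof}

\section{What remains of the coefficient gap}

Table~\ref{tab:constants} compares the bounds. The ratio between the upper and lower bounds on $C_\star$ falls from about $2.995$ to $8/\pi\approx2.546$.

\begin{table}[H]
\centering
\small
\begin{tabularx}{\textwidth}{@{}YL{0.27\textwidth}L{0.2\textwidth}@{}}
\toprule
\textbf{Bound on $C_\star$} & \textbf{\citet{Fitzsimons2026}} & \textbf{This note}\\
\midrule
Lower, from accuracy at two counts & $1/128$ & $1/32$\\
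Lower, from accuracy at many counts & $\pi/(4e^2)\approx0.106$ & $1/8=0.125$\\
Upper, from lognormal noise & $1/\pi\approx0.318$ & $1/\pi$\\
\bottomrule
\end{tabularx}
\caption{Bounds on the small-error coefficient.}
\label{tab:constants}
\end{table}

\paragraph{The converse needs only one R\'enyi order.}
Lemma~\ref{lem:window} uses privacy only through the bounds $D_2(P_{j+1}\|P_j)\le2v(j+1)$. Relaxing Definition~\ref{def:zcdp} to order two and a single direction therefore cannot improve the inverse-square rate.

\paragraph{The constant $1/8$ corresponds to uniform noise.}
The same proof works if neighboring laws are merely within total variation distance $\tau=\delta_n/2$. For additive integer noise under such a constraint, with $1/(2\tau)$ an integer, \citet[Theorem~1]{GengViswanath2013} show that the least mean absolute error is $1/(4\tau)$, attained by uniform noise. Equating this with $rn$ gives $v(n)\approx1/(8r^2n^2)$. The comparison is heuristic, but it suggests that a larger lower bound must use more than total variation.

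\section{Conclusion}

Both halves of Fitzsimons's theorem follow from short moment calculations. Multiplying a floored count by lognormal noise achieves a budget of order $n^{-2}$. Telescoping the mean of a clipped release shows that no faster decay is possible, and summing over adjacent windows gives $C_\star\ge1/8$. We leave open the exact value of $C_\star$ in $[1/8,1/\pi]$.

\begingroup
\raggedright
\endgroup

\end{document}
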